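\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{named}[1]{\par\medskip\noindent\textbf{Assumption [#1].}\ }{\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\dd}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\OL}{O_{L^{\infty-}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}

\title{Invariant Measures in Nearly Linear Dimension:\\
Bernstein--von Mises Theorems and Universal Bias Correction}
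\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study invariant measures of data-dependent diffusions in smooth parametric
models whose dimension $p$ grows with the sample size $n$. Under
dimension-free local regularity conditions, and for $p\le n^{1-a}$ with any
$a>0$, we construct a diffusion whose invariant measure satisfies the
Bernstein--von Mises theorem for all linear functionals. Yano's
natural-gradient diffusion suffices when $p=o(n^{3/4})$, and this exponent
is sharp.

A second construction gives one invariant measure from which every
functional of smoothness $s$ is estimated at the minimax rate
$n^{-1/2}+(p/n)^{s/2}$. When the first term dominates, the estimator is
efficient and comes with asymptotically exact intervals. The correction is a
fixed binomial formula in draws from the invariant measure. It uses no
resampled data and no derivatives of the functional.

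Posteriors cannot in general do the same. In negative binomial regression,
no prior satisfies the uniform mean-square Bernstein--von Mises theorem for
all coordinates unless $p=o(n^{1/2})$. In a Gaussian model with $p=n+2$, no
posterior is uniformly consistent for linear functionals, whereas the
invariant measure is root-$n$ consistent.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with log density
$\ell(x,\theta_0)$, where $\theta_0$ is an interior point of
$\Theta\subset\R^p$. The model and its dimension may change with $n$. Write
$\ell_n$ for the log likelihood and $g$ for the Fisher information of one
observation, and put
\[
 v_n(\theta):=n^{-1}g(\theta)^{-1}\nabla\ell_n(\theta),\qquad
 \zeta_n:=v_n(\theta_0),\qquad \ve:=\sqrt{p/n}.
\]
We say that a data-dependent probability measure has the
\emph{Bernstein--von Mises (BvM) property} if each of its one-dimensional
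marginals lies within $o(n^{-1/2})$ of the corresponding marginal of
\[
 N_n:=N\bigl(\theta_0+\zeta_n,\;n^{-1}g(\theta_0)^{-1}\bigr),
\]
in the sense of \eqref{eq:E} below. Such a measure gives an efficient
estimator and an asymptotically exact interval for every linear functional.
For fixed $p$, posteriors from smooth positive priors have this property.
For growing $p$, the posterior mean generally has a bias of order $p/n$,
which exceeds the standard error once $p\gg\sqrt n$.

In fixed dimension, a smooth prior can remove the leading bias precisely when
a certain one-form is exact; see Hartigan~\cite{Hartigan} and Sakai, Matsuda
and Kubokawa~\cite{SMK}. Yano~\cite{Yano} observed that this condition
disappears if one starts from a Markov process instead of a prior. After a
change of time, his process for coordinate squared loss is the case $Q=0$ of
the reflected diffusion
\begin{equation}\label{eq:sde}
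 \dd\vartheta_t=\bigl\{v_n(\vartheta_t)+Q(\vartheta_t,v_n(\vartheta_t))\bigr\}\dd t
 +\sqrt{2/n}\,\sigma(\vartheta_t)\,\dd W_t-\mathbf n(\vartheta_t)\,\dd K_t,
 \qquad \sigma\sigma^{\mathsf T}=g^{-1}.
\end{equation}
Let $\mu_n$ be the invariant probability measure and $\widehat\theta_n$ its
mean. For fixed $p$, and assuming that $\mu_n$ is localized, Yano proved that
$\widehat\theta_n$ has bias $o(n^{-1})$. He proved the same for
$2\gamma(\widehat\theta_n)-\mu_n(\gamma)$ as an estimator of any smooth
$\gamma(\theta_0)$. There the gain over a posterior is confined to a
second-order term. We show that in high dimension the gain is of first order,
and that the method extends almost to $p=n$.

Our first result, Theorem~\ref{thm:main}, concerns linear functionals. Let
$p\le n^{1-a}$ for some $a>0$. Every regular model has a deterministic vector
field $Q=U(\theta)$ for which $\mu_n$ has the BvM property. If
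$p=o(n^{3/4})$, one can take $U=0$.

Our second result, Theorem~\ref{thm:univ}, treats all smooth functionals at
once. Define
\begin{equation}\label{eq:corr}
 \widetilde\gamma_{n,k}:=\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}
 \int\gamma\Bigl(\widehat\theta_n+\sum_{i=1}^j(\theta_i-\widehat\theta_n)\Bigr)
 \prod_{i=1}^j\mu_n(\dd\theta_i).
\end{equation}
The case $k=1$ is Yano's correction. For each $k$ we construct $Q$,
polynomial in its second argument and independent of $\gamma$, such that
$\widetilde\gamma_{n,k}$ has bias $O((p/n)^{k+1})$. Samples from a single
process then give efficient estimates and valid intervals for every
sufficiently smooth $\gamma$.

Finally, we show that it can be necessary to leave the class of posteriors.
Theorem~\ref{thm:prior} gives an obstruction that applies to every prior,
including singular, hierarchical and $n$-dependent ones. In negative binomial
regression it rules out the BvM property unless $p=o(\sqrt n)$.

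We now compare these results with earlier work. Posterior normality in total
variation is known when $p^2=o(n)$, up to model-dependent factors; see
Katsevich~\cite{Kat}, who improved on Ghosal~\cite{Ghosal} and others.
Portnoy~\cite{Portnoy} found the same barrier for the maximum likelihood
estimator, and Castillo and Rousseau~\cite{CR} describe the related bias in
semiparametric posteriors. For general estimating equations, Lin, Su, Mou,
Ding and Wainwright~\cite{Lin} reach $p\ll n^{2/3}$ by the jackknife.
Dimensions closer to $n$ have been reached under additional structure.
Koltchinskii~\cite{Kol} requires a base estimator with a strong Gaussian
approximation. Koltchinskii and Li~\cite{KL} require one whose linear
functionals are already root-$n$ consistent. Chang and
Kuchibhotla~\cite{CK} treat functionals of a mean. We assume none of these.

The weights in \eqref{eq:corr} are those of the iterated bootstrap of Hall
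and Martin~\cite{HM}. They extrapolate to $j=-1$, as in the method of Cook and
Stefanski~\cite{CS}. In the Gaussian shift model on $\R^p$,
\eqref{eq:corr} with $Q=0$ is the estimator of Koltchinskii and
Zhilova~\cite{KZ}. Our contribution is a process that makes this Gaussian
formula valid to any prescribed order in a general model.

Integrability conditions for smooth bias-reducing priors also occur in panel
models; see Arellano and Bonhomme~\cite{AB}. Ritov, Bickel, Gamst and
Kleijn~\cite{RBGK} show that Bayes estimators in a white noise model miss the
root-$n$ rate for some linear functional. Their argument uses that the prior
is confined to a set thinner than the noise level in most coordinates. Our
obstruction puts no restriction on the support.

The proofs combine the tree expansion of a Langevin equation, familiar from
Parisi and Wu~\cite{PW}, with the cumulant calculus described by
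McCullagh~\cite{McC}. The main estimate is that each independent cycle in a
diagram costs a factor $p/n$. Like the theory in \cite{Yano}, our general
theorems are local and use the Fisher information. The parameter set is a
ball of small radius, which does not depend on $n$ or $p$. Concentration of
$\mu_n$ inside this ball is proved rather than assumed.

Sections~\ref{sec:setup} and~\ref{sec:ass} fix the setting and assumptions.
Section~\ref{sec:main} states the expansion, Section~\ref{sec:univ} the
universal correction, and Section~\ref{sec:prior} the comparison with priors.
Sections~\ref{sec:proof} and~\ref{sec:rest} contain the proofs.

\section{Statistical Setup}\label{sec:setup}

\subsection{Statistical experiment}

Let $\Theta\subset\R^p$ be the closed Euclidean ball with center $\theta_*$
and fixed radius $r\le1/2$. The true parameter ranges over the concentric ball
$\Theta_0$ of radius $r/2$. The law $P_\theta$ has density
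$e^{\ell(x,\theta)}$ with respect to a $\sigma$-finite measure, and
$\ell(x,\cdot)$ is smooth on $\Theta$. We write $\Pn$ for the empirical
measure, $P=P_{\theta_0}$, and $\E=\E_{\theta_0}$. With
$v(x,\theta):=g(\theta)^{-1}\nabla\ell(x,\theta)$ we have $v_n=\Pn v$.

\subsection{Process and invariant probability measure}

In \eqref{eq:sde}, $W$ is a standard Brownian motion in $\R^p$ independent of
the data, $\mathbf n$ is the outward $g$-unit normal, and $K$ is the boundary
local time. The smooth map $Q:\Theta\times\R^p\to\R^p$ depends neither on the
data nor on $\theta_0$. For fixed data the equation has a unique strong
solution~\cite{LS}. As in \cite{Yano}, $\mu_n$ denotes a measurable version of
its invariant probability measure. It does not depend on the choice of the
square root $\sigma$. If $\pi$ is a smooth positive Lebesgue density, the
choice
\begin{equation}\label{eq:Upi}
 Q(\theta,y)=U_\pi(\theta):=n^{-1}\{\operatorname{div}g^{-1}+g^{-1}\nabla\log\pi\}(\theta)
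\end{equation}
makes $\mu_n$ the posterior for $\pi$.

\subsection{Distance from the normal limit}

Let $\mu^u$ be the image of a measure $\mu$ under
$\theta\mapsto\ip{u,\theta}$, and let $\mathcal W_2$ be the quadratic
Wasserstein distance. For a data-dependent probability measure $\mu$, set
\begin{equation}\label{eq:E}
 \cE(\mu):=\sup_{\theta_0\in\Theta_0}\ \sup_{|u|=1}
 \bigl\{n\,\E\,\mathcal W_2^2(\mu^u,N_n^u)\bigr\}^{1/2}.
\end{equation}
The BvM property means that $\cE(\mu)\to0$.

\section{Notation and Assumptions}\label{sec:ass}

\subsection{Notation}

Constants never depend on $n$, $p$, $\theta_0$ or a unit vector $u$, and
estimates are asserted for all sufficiently large $n$. We write
$Y=\OL(c_n)$ if $\E|Y|^q\le C_qc_n^q$ for every $q<\infty$. The symbol $D$
denotes differentiation in $\theta$. The norm $\|A\|$ of a tensor is the
supremum of $|A[h_1,\dots,h_j]|$ over unit vectors.

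A deterministic tensor field of fixed order on $\Theta$ is \emph{tame} if
$\sup_\theta\|D^jA(\theta)\|\le C_j$ for every $j\ge0$. A tensor field
$A(x,\theta)$ is \emph{regular} if, for all $j$ and $q$,
\[
 \E_{\theta'}\bigl|D^jA(X,\theta)[h_1,h_2,\dots]\bigr|^q\le C_{j,q}
\]
for all $\theta,\theta'\in\Theta$ and all unit vectors placed in its slots.

\subsection{Assumptions}

\begin{named}{R}
There are constants $c_0,C_1,C_2,\ldots>0$ and a measurable symmetric matrix
$S(x)\succeq I$ such that, with $|h|_x^2:=h^{\mathsf T}S(x)h$, the following
hold for all $\theta\in\Theta$:
\begin{gather*}
 |D\ell(x,\theta_*)[h]|\le C_1|h|_x,\qquad
 |D^j\ell(x,\theta)[h_1,\dots,h_j]|\le C_j\prod_{i=1}^j|h_i|_x\quad(j\ge2),\\
 \E_\theta|h|_X^j\le C_j|h|^j\quad(j\ge1),\qquad g(\theta)\succeq c_0I.
\end{gather*}
\end{named}

For a regression model with covariate $z$ and response $y$, the typical choice
is $S=H(y)^2(I+zz^{\mathsf T})$, where $H\ge1$ dominates the derivatives of the
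log density in the linear predictor. Neither concavity nor an exponential
family structure is required.

\begin{named}{D}
For a fixed $a>0$, $p\le n^{1-a}$.
\end{named}

\begin{definition}
The map $Q$ is \emph{admissible} if
\begin{equation}\label{eq:Q}
 Q(\theta,y)=\sum_{b+d\ge2}\ve^bA_{b,d}(\theta)[y^{\otimes d}],
\end{equation}
where $(b,d)$ runs over a fixed finite set of pairs of nonnegative integers
and each $A_{b,d}$ is tame.
\end{definition}

\begin{named}{L}
The radius satisfies $r\le r_0$, where $r_0>0$ is the constant chosen in the
proof of Proposition~\ref{prop:couple}. It depends only on the constants in
[R] and the bounds for $Q$.
\end{named}

The maps $Q$ constructed below are defined pointwise in $\theta$ and have
bounds independent of $r$. Thus [L] can always be met by shrinking the ball by
a constant factor.

\section{Stochastic Expansion in Nearly Linear Dimension}\label{sec:main}

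Write $b_n:=\E\widehat\theta_n-\theta_0$.

\begin{theorem}\label{thm:main}
Assume [R], [D] and [L], and let $Q$ be admissible. On an extension of the
sample space there are random vectors $\vartheta$ and $\eta_n$ with the
following properties. Given the data, $\vartheta$ has law $\mu_n$ and $\eta_n$
has law $N(0,n^{-1}g(\theta_0)^{-1})$. For every unit vector $u$,
\begin{equation}\label{eq:main}
 \ip{u,\vartheta-\theta_0}=\ip{u,b_n+\zeta_n+\eta_n}+\OL(n^{-1/2}\ve).
\end{equation}
The bias can be controlled as follows.
\begin{enumerate}
\item[(i)] If $Q=U(\theta)$ and $\ve^{-2}U$ is tame, then
$|b_n-U(\theta_0)|\le C\ve^4$.
\item[(ii)] For every $k\ge1$ there is an admissible $Q=U_k(\theta)$,
determined by the model through a finite recursion, for which
$|b_n|\le C\ve^{2k+2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:bvm}
Under the same assumptions,
$\cE(\mu_n)\le C\ve+\sqrt n\sup_{\theta_0}|b_n|$. Hence $\mu_n$ has the BvM
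property if $Q=0$ and $p=o(n^{3/4})$, and also if $Q=U_k$ with
$(k+1)a>1/2$. In both cases, uniformly in $\theta_0$ and $|u|=1$,
\[
 n\E\ip{u,\widehat\theta_n-\theta_0}^2-u^{\mathsf T}g(\theta_0)^{-1}u\to0,
\]
and for each $\alpha\in(0,1)$ the $\alpha$-quantile of $\mu_n^u$ exceeds
$\ip{u,\theta_0}$ with probability tending to $\alpha$.
\end{corollary}

The processes in (i) and (ii) belong to the unit-temperature class of
\cite{Yano}, with a vector field that may depend on $n$. The coupling in
\eqref{eq:main} is the same for all $u$ and controls all moments. Its
remainder is therefore negligible simultaneously over polynomially many
directions, for instance over all coordinates.

\section{Universal Bias Correction of Arbitrary Order}\label{sec:univ}

For an integer $s\ge2$, let $\mathcal G_s$ be the set of
$\gamma\in C^s(\R^p)$ with $\|D^j\gamma\|\le1$ everywhere for $1\le j\le s$.

\begin{theorem}\label{thm:univ}
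Assume [R] and [D], and fix $k\ge1$. There is an admissible $Q$, equal to zero
if $k=1$, such that the following holds under [L]. Uniformly over
$2\le s\le2k+2$ and $\gamma\in\mathcal G_s$,
\begin{align}
 \E\widetilde\gamma_{n,k}&=\gamma(\theta_0)+O(\ve^s),\label{eq:u1}\\
 \widetilde\gamma_{n,k}&=\gamma(\theta_0)+D\gamma(\theta_0)[\zeta_n]
   +\OL(n^{-1/2}\ve+\ve^s),\label{eq:u2}\\
 \gamma(\vartheta)-\mu_n(\gamma)&=D\gamma(\theta_0)[\eta_n]
   +\OL(n^{-1/2}\ve+\ve^s).\label{eq:u3}
\end{align}
Suppose further that $p=o(n^{1-1/s})$ and $\|D\gamma(\theta_0)\|\ge c>0$. Then
the $\alpha$-quantile of
$\gamma(\theta)-\mu_n(\gamma)+\widetilde\gamma_{n,k}$ under $\mu_n$ exceeds
$\gamma(\theta_0)$ with probability tending to $\alpha$, uniformly.
\end{theorem}

By \eqref{eq:u2}, the root mean squared error is
$O(n^{-1/2}+(p/n)^{s/2})$, and the estimator is efficient when
$p=o(n^{1-1/s})$. This rate is optimal. By \cite[Proposition~2.2]{KL}, if the
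Kullback--Leibler divergence is locally at most a constant times the squared
distance, then the minimax error of the worst functional in the unit ball of
$C^s$ is at least of this order. Assumption [R] implies that bound on the
divergence.

\section{Comparison with Posterior Distributions}\label{sec:prior}

\subsection{An obstruction valid for every prior}

In this section the model may be defined on any Borel set containing $\Theta$,
with no regularity outside $\Theta$. A \emph{prior} is any $\sigma$-finite
measure on that set, possibly depending on $n$, whose posterior $\Pi_n$ is
almost surely proper. With summation over repeated indices, put
\[
 \omega_l:=g^{ij}\partial_ig_{jl}-\tfrac12\partial_l\log\det g .
\]
This one-form is $g$-dual to the vector field $\Gamma^\nabla[g^{-1}]$ of
\cite{Yano}.

\begin{theorem}\label{thm:prior}
Assume [R] and [D]. For every prior with $\cE(\Pi_n)\le1$ and every closed
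piecewise smooth curve $\mathcal C$ in $\Theta_0$,
\[
 \Bigl|\oint_{\mathcal C}\omega\Bigr|
 \le C\operatorname{length}(\mathcal C)
 \bigl\{(\sqrt n+p)\,\cE(\Pi_n)+p\ve\bigr\},
\]
where $C$ does not depend on the prior.
\end{theorem}

\subsection{Examples}

Let $z=(1,z')$ with $z'\sim N(0,I_{p-2})$. Given $z$, let $y$ be negative
binomial with mean $e^{z^{\mathsf T}\beta}$ and size $\nu$. Take
$\theta=(\beta,\nu)$ and $\theta_*=(0,1)$.

\begin{corollary}\label{cor:nb}
This model satisfies [R]. Under [D] and for small fixed $r$, a sequence of
priors with the BvM property exists if and only if $p=o(\sqrt n)$. This
remains true if $u$ in \eqref{eq:E} is restricted to coordinate vectors.
\end{corollary}

By Corollary~\ref{cor:bvm}, an invariant measure has the BvM property in this
model throughout the range [D].

For the next examples, write $\theta=(\alpha,\lambda)\in\R\times\R^{p-1}$ and
let
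\[
 X_i\sim N(\Phi(\theta),I_p),\qquad
 \Phi(\theta):=(\alpha-\psi(\lambda),\lambda),\qquad Q=0 .
\]

\begin{proposition}\label{prop:gauss}
(i) Let $\psi(\lambda)=|\lambda|^4$ and $\theta_*=0$. Then [R] holds. Under
[D] and [L], the first coordinate of $b_n$ is $-4(p^2-1)/n^2+O(\ve^5)$. Hence
the condition $p=o(n^{3/4})$ in Corollary~\ref{cor:bvm} is sharp.

(ii) Let $p=n+2$, $\lambda=(\lambda_1,\beta)\in\R\times\R^n$ and
$\psi(\lambda)=\lambda_1|\beta|^2$. Take the parameter set $\R^p$, without
reflection. Then $\widehat\theta_n$ is exactly unbiased and
\[
 \sup_{|\theta_0|\le3,\,|u|=1}\E\mu_n\bigl(\ip{u,\theta-\theta_0}^2\bigr)=O(n^{-1}).
\]
For every sequence of priors, however, there is $c>0$ such that
\[
 \sup_{|\theta_0|\le3,\,|u|=1}\E\Pi_n\bigl(|\ip{u,\theta-\theta_0}|>c\bigr)\not\to0 .
\]
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Cumulants of tree variables}

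\begin{lemma}\label{lem:basic}
The fields $S$, $\nabla\ell$ and $v$ are regular, and $g$, $g^{-1}$ and
$g^{-1/2}$ are tame. Joint moment and cumulant tensors of regular fields,
evaluated at $\theta$ under $P_\theta$, are tame. Moreover,
\begin{gather}
 |D^jv(x,\theta)[h_1,\dots,h_j]|\le C\tr S(x)\prod_i|h_i|_x\qquad(j\ge0),
 \label{eq:env}\\
 \E_\theta v=0,\qquad \E_\theta Dv=-I,\qquad
 \E_\theta D^2v[g^{-1}]+\E_\theta Dv[v]=0.\label{eq:bart}
\end{gather}
\end{lemma}

\begin{proof}
By [R], $|D\ell(x,\theta)[h]|\le C|h|_x(1+|\theta-\theta_*|_x)$. Thus
$\nabla\ell$ is regular, as is $S$. Derivatives and tensor products of regular
fields are regular, by H\"older's inequality. For regular $A$, Fubini's
theorem along line segments gives
\[
 D\{\E_\theta A(X,\theta)\}[h]=\E_\theta\bigl[DA[h]+A\,D\ell[h]\bigr].
\]
The integrand is again regular, so iteration shows that $\E_\theta A$ is tame.
This covers moments, cumulants and $g$. Since $g\succeq c_0I$, the fields
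$g^{-1}$ and $g^{-1/2}=\frac2\pi\int_0^\infty(g+t^2I)^{-1}\dd t$ are tame. The
Leibniz rule gives the regularity of $v$ and \eqref{eq:env}. To obtain
\eqref{eq:bart}, differentiate successively $\E_\theta1=1$, $\E_\theta v=0$
and $\E_\theta Dv=-I$, and contract the last result with $g^{-1}$.
\end{proof}

From now on $\sigma$ is any tame square root of $g^{-1}$.

\begin{lemma}\label{lem:graph}
Place tensors of norm at most one at the vertices of a connected multigraph
with $N$ vertices and $E$ edges, and contract all slots along the edges. The
result has absolute value at most $p^{E-N+1}$.
\end{lemma}

\begin{proof}
Fix a spanning tree and expand each of the other $E-N+1$ edges in the standard
basis. Each resulting term is a contraction along a tree. Removing leaves one
at a time shows that it is bounded by one.
\end{proof}

Extend $W$ to a two-sided Brownian motion. Take a fixed finite tree, and give
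each vertex one of three types:
\begin{enumerate}
\item[(a)] a deterministic vertex $\ve^bA(\theta_0)$, with $A$ tame, of weight
$b\in\{0,1,\dots\}$;
\item[(b)] a data vertex $(\Pn-P)A(\cdot,\theta_0)$, with $A$ regular, of
weight one;
\item[(c)] a noise leaf, of weight one.
\end{enumerate}
The $w$ noise leaves jointly carry a tensor $n^{-w/2}I_t^{i_1\cdots i_w}$. Here
$I$ is built from the constant $1$ by finitely many products and operations
\[
 J\mapsto\int_{-\infty}^te^{t'-t}J_{t'}\,\dd t',\qquad
 J\mapsto\int_{-\infty}^te^{t'-t}J_{t'}\,\dd W^{i}_{t'},
\]
with each of $i_1,\dots,i_w$ used once. Different leaves may use independent
copies of $W$. The entries of $I$ are stationary, and they have all moments by
the H\"older and Burkholder inequalities. Contracting along the edges gives a
\emph{tree variable}, whose weight is the sum of the vertex weights. It is a
scalar if no slot is left free and a vector if one is.

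\begin{lemma}\label{lem:cum}
If $Y_1,\dots,Y_l$ are scalar tree variables of total weight $M$, then
\begin{equation}\label{eq:cum}
 |\cum(Y_1,\dots,Y_l)|\le Cn^{1-l}\ve^{(M-2l+2)_+}.
\end{equation}
The same bound holds for every derivative in $\theta_0\in\Theta$ along unit
vectors. If all deterministic vertices have even weight, the exponent of $\ve$
may be rounded up to an even integer.
\end{lemma}

\begin{proof}
Regard the copies of $W$ as blocks of one Brownian motion, and add coordinates
until its dimension exceeds the number of noise leaves. The expectation of the
product of the tensors $I$ is invariant under the orthogonal group. Every
invariant tensor is a linear combination of products of Kronecker symbols
indexed by pairings of its slots~\cite{Weyl}. The coefficient of a pairing is
the entry obtained by giving each pair its own index. Hence it is independent
of $n$, $p$ and $\theta_0$. It also factorizes over groups of trees that the
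pairing does not link, because different coordinates are independent.

The data vertices are centered. The joint cumulant of $j\ge2$ of them is
$n^{1-j}$ times a tame tensor. Therefore $\E\prod_iY_i$ is a finite sum over
partitions of the random vertices into pairs of noise leaves and blocks of at
least two data vertices. In each term, a block $B$ is merged into a single
vertex carrying $n^{1-|B|}$ times a tame tensor. The term factorizes over the
components of the merged graph. By the uniqueness of the moment--cumulant
inversion, the joint cumulant is the sum of the terms whose merged graph is
connected.

Consider such a term. Put $e=\sum_B(|B|-1)$, and let $b$ be the total
deterministic weight. The original forest has $l$ components and merging
removes $e$ vertices, so the merged graph has $E-N+1=e-l+1=:c\ge0$. By
Lemma~\ref{lem:graph}, the term is bounded by
\[
 C\ve^bn^{-e}p^c=Cn^{1-l}\ve^{b+2c}.
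\]
There are $M-b\le2e$ random vertices, so $b+2c\ge M-2l+2$. This proves
\eqref{eq:cum} and the assertion on parity. Differentiation in $\theta_0$
replaces tame tensors by their derivatives and leaves the graph unchanged.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $Y$ be a scalar and $Z$ a vector tree variable, each of weight $m\ge1$.
Then
\begin{equation}\label{eq:mom}
 Y-\E Y=\OL(n^{-1/2}\ve^{m-1}),\qquad |Z|\le|Z|_{X_1}=\OL(\ve^m).
\end{equation}
Also, $\E\|(\Pn-P)S\|^{2q}\le Cp\,\ve^{2q}$ for every integer $q\ge1$.
\end{lemma}

\begin{proof}
For $l\ge2$, the $l$th cumulant of $Y$ is bounded by
$Cn^{1-l}\ve^{lm-2l+2}=C(n^{-1/2}\ve^{m-1})^lp^{1-l/2}$. This gives the first
estimate. Since $Z$ is symmetric in the observations,
\[
 \E|Z|_{X_1}^{2q}=\E\,(\Pn S^{\otimes q})[Z^{\otimes2q}].
\]
Writing $\Pn=P+(\Pn-P)$ gives two scalar tree variables of weight at least
$2qm$, and \eqref{eq:cum} with $l=1$ applies. Finally,
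$\tr[\{(\Pn-P)S\}^{2q}]$ is a sum of $p$ diagonal entries, each a tree variable
of weight $2q$.
\end{proof}

\subsection{Expansion of the stationary process}

Put $\bar v(\theta):=Pv(\cdot,\theta)$ and $\xi:=v_n-\bar v$. We first control
the empirical drift uniformly.

\begin{lemma}\label{lem:ulln}
For fixed $c,L>0$, the inequality $\sup_\Theta(|\xi|+\|D\xi\|)\le c$ holds with
probability $1-O(n^{-L})$.
\end{lemma}

\begin{proof}
We have $\xi=g^{-1}(\Pn-P)\nabla\ell$ and $\xi(\theta_0)=\OL(\ve)$. It
therefore suffices to prove the assertion for
$\sup_\Theta\|(\Pn-P)D^2\ell\|$. For a unit vector $u$, let
$f=D^2\ell(\cdot,\theta)[u,u]$ and $h(x)=C_2|u|_x^2$. Let a subscript $H$
denote truncation to $[-H,H]$. Then $|f-f_H|\le h-h_H$ and $P(h-h_H)\le C/H$.
Consequently,
\[
 |(\Pn-P)f|\le|(\Pn-P)f_H|+|(\Pn-P)h_H|+C_2\|(\Pn-P)S\|+2C/H .
\]
Fix a large constant $H$. The third term is small with the required
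probability, by Lemma~\ref{lem:mom} and [D]. The truncated functions are
Lipschitz in $(\theta,u)$ with constant $C(\tr S)^{3/2}$. The empirical and
population means of this constant are at most $n^2$ with probability
$1-O(n^{-L})$. An $n^{-3}$-net of the pairs $(\theta,u)$ has
$e^{O(p\log n)}=e^{o(n)}$ points. Hoeffding's inequality and a union bound now
control the first two terms.
\end{proof}

Introduce a bookkeeping variable $z$, and define
\begin{align*}
 y(z,\delta)&:=\bar v(\theta_0+\delta)+z\,\xi(\theta_0+\delta),\\
 F(z,\delta)&:=y(z,\delta)+\sum_{b,d}z^b\ve^bA_{b,d}(\theta_0+\delta)[y(z,\delta)^{\otimes d}],\\
 G(z,\delta)&:=z\sqrt{2/n}\,\sigma(\theta_0+\delta).
\end{align*}
At $z=1$, $F$ and $G$ are the coefficients of \eqref{eq:sde}. Substitute a
formal series $\delta(z)=\sum_{m\ge1}z^m\delta^m$. By \eqref{eq:bart},
$\bar v(\theta_0)=0$ and $D\bar v(\theta_0)=-I$. Since $b+d\ge2$, the
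coefficients of $z^m$ in $F$ and $G$ have the form $-\delta^m+F_m$ and $G_m$,
where $F_m$ and $G_m$ involve only $\delta^1,\dots,\delta^{m-1}$. Define
recursively
\begin{equation}\label{eq:rec}
 \delta_t^m:=\int_{-\infty}^te^{t'-t}\{F_m(t')\,\dd t'+G_m(t')\,\dd W_{t'}\},
 \qquad \delta^{\le M}:=\sum_{m\le M}\delta^m .
\end{equation}
This makes sense for every $\theta_0\in\Theta$. By induction, $F_m$ and
$\delta^m$ are fixed finite linear combinations of vector tree variables of
weight $m$. The deterministic vertices are derivatives of $\bar v$, $\sigma$
and $\ve^bA_{b,d}$ at $\theta_0$, and the data vertices are derivatives of
$\xi$. In particular,
\begin{equation}\label{eq:first}
 \delta_t^1=\zeta_n+\eta(t),\qquad
 \eta(t):=\sqrt{2/n}\int_{-\infty}^te^{t'-t}\sigma(\theta_0)\,\dd W_{t'},
 \qquad y=-z\,\eta(t)+O(z^2).
\end{equation}
The Gaussian process $\eta$ is independent of the data and has covariance
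$e^{-|t-t'|}n^{-1}g(\theta_0)^{-1}$.

\begin{proposition}\label{prop:couple}
Start \eqref{eq:sde} at time zero from any random point of $\Theta$ that is,
jointly with the data, independent of $W$. Let $T=(\log n)^2$. Then, for every
$M\ge1$,
\begin{equation}\label{eq:couple}
 \vartheta_T-\theta_0-\delta_T^{\le M}=\OL(\ve^{M+1}).
\end{equation}
\end{proposition}

\begin{proof}
Put $\Delta_t=\vartheta_t-\theta_0-\delta_t^{\le M}$. We show that, for each
$L$, $\E|\Delta_T|^2=O(n^{-2L})$ when $M$ is large enough. This suffices.
Indeed, $\Delta_T$ is bounded in every $L^q$, so interpolation gives
arbitrarily fast polynomial decay in any given $L^q$ for large $M$. Since
$\ve\ge n^{-1/2}$, the surplus terms of the series can then be removed by
\eqref{eq:mom}.

Let $\tau:=\inf\{t\ge0:\sum_{m\le M}|\delta_t^m|\ge r/4\}$. We have
$\dd\delta^m=(-\delta^m+F_m)\dd t+G_m\dd W$. The quantities $|\delta^m|$,
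$|F_m|$ and $\|G_m\|_{\mathrm{HS}}\le\sqrt p\,\|G_m\|$ are all $\OL(\ve^m)$.
Burkholder's inequality on unit intervals, a union bound and
$\ve\le n^{-a/2}$ show that $\{\tau\le T\}$ has probability smaller than any
power of $n^{-1}$.

For $t<\tau$ and $z\in[0,1]$, put $\delta(z)=\sum_{m\le M}z^m\delta_t^m$. The
point $\theta_0+\delta(z)$ lies within $3r/4$ of $\theta_*$. By
\eqref{eq:rec},
\[
 \dd\delta^{\le M}=\{F(1,\delta^{\le M})-R\}\dd t+\{G(1,\delta^{\le M})-R'\}\dd W,
\]
where $R$ and $R'$ are the remainders at $z=1$ of the degree-$M$ Taylor
polynomials of $F(z,\delta(z))$ and $G(z,\delta(z))$. Write
$y=(1-z)\bar v+z\Pn v$, and apply the chain rule to each observation. By
\eqref{eq:env}, \eqref{eq:mom} and $\tr S(X_1)=\OL(p)$, we have on
$\{t<\tau\}$, uniformly in $z$,
\[
 \partial_z^j\,y(z,\delta(z))=\OL(p\ve^{j-1})=\OL(n\ve^j),\qquad j\ge0 .
\]
The $j$th derivative of $z^b\ve^bA_{b,d}(\theta_0+\delta(z))$ has norm
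$\OL(\ve^j)$. Let $d_0\ge1$ bound the degrees $d$ in \eqref{eq:Q}. The integral
form of the remainder gives
\[
 1_{\{t<\tau\}}\bigl(|R|+\|R'\|_{\mathrm{HS}}\bigr)=\OL(n^{d_0}\ve^{M+1}).
\]
Choose $M$ so large that this is $\OL(n^{-L})$.

Let $\Omega_n$ be the event of Lemma~\ref{lem:ulln} with $c=r$. On $\Omega_n$
we have $|v_n|+\|Dv_n+I\|\le Cr$ throughout $\Theta$. Since $b+d\ge2$, the
drift $B=v_n+Q(\cdot,v_n)$ satisfies $\|DB+I\|\le C(r+\ve)$. Constants in this
paragraph do not depend on $r$. Let $\ip{\cdot,\cdot}_0$ and $|\cdot|_0$ refer
to the constant metric $g(\theta_0)$. For small $r$ and $t<\tau$,
\[
 \ip{\Delta_t,B(\vartheta_t)-B(\theta_0+\delta_t^{\le M})}_0\le-\tfrac34|\Delta_t|_0^2,
 \qquad
 \tfrac2n\|\sigma(\vartheta_t)-\sigma(\theta_0+\delta_t^{\le M})\|_{\mathrm{HS}}^2
 \le C\ve^2|\Delta_t|_0^2 .
\]
If $\vartheta_t\in\partial\Theta$, then $\mathbf n(\vartheta_t)$ is a positive
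multiple of $g(\vartheta_t)^{-1}e$, where $e=(\vartheta_t-\theta_*)/r$.
Moreover,
\[
 \ip{\Delta_t,g(\vartheta_t)^{-1}e}_0\ge\ip{\Delta_t,e}-Cr^2\ge r/4-Cr^2>0
\]
for small $r$. These two smallness requirements define $r_0$.

The reflection thus decreases $|\Delta|_0^2$. On $\Omega_n$ and before $\tau$,
It\^o's formula gives
\[
 \dd|\Delta|_0^2\le\bigl(-|\Delta|_0^2+C|R|^2+C\|R'\|_{\mathrm{HS}}^2\bigr)\dd t
 +\dd(\text{martingale}).
\]
Multiply by $e^t$, stop at $T\wedge\tau$, and take expectations on
$\Omega_n\cap\{\tau>0\}$. We obtain
\[
 \E\bigl[|\Delta_T|^2;\ \Omega_n,\ \tau>T\bigr]\le C(e^{-T}+n^{-2L}).
\]
The complementary event has probability smaller than any power of $n^{-1}$.
Its contribution is negligible by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Removal of the bias}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start the process from $\mu_n$, and put $\vartheta=\vartheta_T$ and
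$\eta_n=\eta(T)$. These have the stated conditional laws. From now on,
$\delta^m$ is evaluated at $T$. Choose $M$ with $\ve^M\le n^{-1/2}$, and
subtract expectations in \eqref{eq:couple}. By \eqref{eq:mom}, each
$\ip{u,\delta^m-\E\delta^m}$ with $m\ge2$ is $\OL(n^{-1/2}\ve)$. This proves
\eqref{eq:main}.

In case (i),
\[
 F_2=\tfrac12D^2\bar v(\theta_0)[\delta^1,\delta^1]+D\xi(\theta_0)[\delta^1]+U(\theta_0).
\]
We have $\E\delta^1=0$, $\E(\delta^1)^{\otimes2}=2n^{-1}g^{-1}$ and
$\E D\xi[\delta^1]=n^{-1}\E Dv[v]$. Hence \eqref{eq:bart} gives
$\E\delta^2=\E F_2=U(\theta_0)$. The parity statement of Lemma~\ref{lem:cum}
gives $|\E\delta^3|\le C\ve^4$. Now apply \eqref{eq:couple} with $M=3$.

For (ii), start with $Q=0$ and proceed through $m=2,\dots,2k+1$. Compute
$\delta^m$ from the current $Q$, and put
\[
 A_{m,0}(\theta_0):=-\ve^{-m}\E_{\theta_0}\delta^m,\qquad\theta_0\in\Theta.
\]
This field is tame by Lemma~\ref{lem:cum}. Adding $\ve^mA_{m,0}$ to $Q$ leaves
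$\delta^1,\dots,\delta^{m-1}$ unchanged and adds $\ve^mA_{m,0}(\theta_0)$ to
$\delta^m$. At the end, $\E\delta^m=0$ for all $m\le2k+1$, and
\eqref{eq:couple} gives the claim.
\end{proof}

\section{Proofs of the other results}\label{sec:rest}

\begin{proof}[Proof of Corollary~\ref{cor:bvm}]
Given the data, $(\vartheta,\theta_0+\zeta_n+\eta_n)$ is a coupling of $\mu_n$
and $N_n$, so \eqref{eq:main} bounds $\cE(\mu_n)$. Suppose that
$\cE(\mu_n)\to0$. Then $\sqrt n\ip{u,\widehat\theta_n-\theta_0-\zeta_n}\to0$
in $L^2$. Also, the $\alpha$-quantile of $\mu_n^u$ differs from that of
$N_n^u$ by $o_P(n^{-1/2})$, because $u^{\mathsf T}g^{-1}u$ is bounded above
and below. Lyapunov's central limit theorem for $\ip{u,\zeta_n}$ gives the
coverage. The argument applies along any sequence of pairs $(\theta_0,u)$, so
the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
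For a random vector $Y$, let $\bar Y$ be its conditional mean given the data.
Let $Y^{(1)},Y^{(2)},\dots$ be copies built from the same data and independent
auxiliary randomness, and put
\[
 \Sigma_jY:=\bar Y+\sum_{i=1}^j(Y^{(i)}-\bar Y).
\]
In $\E(\Sigma_jY)^{\otimes l}$, a centered copy contributes only if it occurs
at least twice. The $l$th moment and cumulant tensors of $\Sigma_jY$ are
therefore polynomials in $j$ of degree at most $l/2$. Let $\kappa_l(Y)$ be the
value of the cumulant polynomial at $j=-1$. It is a fixed linear combination
of the values at $j=0,\dots,l$.

In a joint moment or cumulant, each occurrence of $\bar\delta^m$ can be
replaced by a fresh copy of $\delta^m$. Thus Lemma~\ref{lem:cum} applies to
joint cumulants of the variables $\ip{u,\Sigma_j\delta^m}$, with weights $m$.

We first construct, for each $M\ge1$, an admissible $Q$ such that
\begin{equation}\label{eq:H}
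 n^{l-1}\ve^{-(M+2-l)}\kappa_l(\delta^{\le M})
 \text{ is a tame function of $\theta_0$ for every $l\ge1$.}
\end{equation}
For $l\ge M+2$, this always holds by Lemma~\ref{lem:cum}. For $M=1$, take
$Q=0$: the vector $\Sigma_j\delta^1$ has mean zero and covariance
$(1+j)n^{-1}g^{-1}$, which vanishes at $j=-1$.

Let $M\ge2$, and suppose that \eqref{eq:H} holds for $M-1$. The difference
$\kappa_l(\delta^{\le M})-\kappa_l(\delta^{\le M-1})$ consists of joint
cumulants of total weight at least $M+l-1$. Hence, for the current $Q$,
\begin{equation}\label{eq:B}
 \kappa_{d+1}(\delta^{\le M})=n^{-d}\ve^{M-d}B_d(\theta_0),\qquad0\le d\le M,
\end{equation}
with $B_d$ a tame symmetric tensor of order $d+1$. Define vector-valued
tensors by
\[
 J_0:=-B_0,\qquad
 \ip{u,J_d[h_1,\dots,h_d]}:=\frac1{d!}B_d[u,gh_1,\dots,gh_d]\quad(d\ge1).
\]
Let $H_d(y)$ be the Hermite tensors for the covariance $n^{-1}g(\theta)^{-1}$,
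defined by
\[
 \sum_{d\ge0}\frac1{d!}H_d(y)[u^{\otimes d}]
 =\exp\Bigl\{\ip{u,y}-\frac1{2n}u^{\mathsf T}g(\theta)^{-1}u\Bigr\}.
\]
Add $\sum_{d=0}^M\ve^{M-d}J_d(\theta)[H_d(-y)]$ to $Q$. Contracting two slots
of a tame tensor with $n^{-1}g^{-1}$ gives $\ve^2$ times a tame tensor. The
new terms are therefore admissible, and in each of them the power of $\ve$ and
the degree in $y$ sum to $M$. They leave $\delta^1,\dots,\delta^{M-1}$
unchanged. By \eqref{eq:first}, they add to $\delta^M$ the vector
\[
 \chi:=\sum_{d=0}^M\ve^{M-d}\int_{-\infty}^Te^{t-T}J_d(\theta_0)[H_d(\eta(t))]\,\dd t .
\]

Expand the resulting change of $\kappa_l$ by multilinearity. Apart from the
terms with one factor $\Sigma_j\chi$ and $l-1$ factors $\Sigma_j\delta^1$,
every term has weight at least $M+l$, and so satisfies the bound in
\eqref{eq:H}. For $l=1$, the exceptional term is $\ve^MJ_0$, which cancels
\eqref{eq:B}. For $l=d+1\ge2$, evaluate the exceptional terms at
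$u^{\otimes l}$. The vector $\chi$ is independent of the data, and different
copies are independent. Their sum is therefore
\begin{align*}
 (d+1)\,j\cum\bigl(\ip{u,\chi},\ip{u,\eta_n},\dots,\ip{u,\eta_n}\bigr)
 &=(d+1)\,j\,\E\bigl[\ip{u,\chi}\,H_d(\eta_n)[u^{\otimes d}]\bigr]\\
 &=j\,d!\,n^{-d}\ve^{M-d}\ip{u,J_d[(g^{-1}u)^{\otimes d}]}\\
 &=j\,n^{-d}\ve^{M-d}B_d[u^{\otimes(d+1)}].
\end{align*}
The first equality follows from the generating function of $H_d$. The second
uses the orthogonality of Hermite tensors and
$\int_{-\infty}^Te^{(d+1)(t-T)}\dd t=(d+1)^{-1}$. At $j=-1$ this cancels
\eqref{eq:B}, which completes the induction.

Now take $M=2k+1$, and put $\delta=\vartheta-\theta_0$. By \eqref{eq:couple}
and Taylor's formula, for $0\le j\le k$,
\begin{equation}\label{eq:taylor}
 \gamma(\theta_0+\Sigma_j\delta)=\gamma(\theta_0)
 +\sum_{i=1}^{s-1}\frac1{i!}D^i\gamma(\theta_0)\bigl[(\Sigma_j\delta^{\le M})^{\otimes i}\bigr]
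 +\OL(\ve^s).
\end{equation}
The conditional expectation of the left side is the $j$th integral in
\eqref{eq:corr}. The expectation of the sum is a polynomial $f(j)$ of degree
at most $k$. Its $(k+1)$st difference vanishes, so
\[
 \sum_{j=0}^k(-1)^j\binom{k+1}{j+1}f(j)=f(-1).
\]
The moment--cumulant relations are polynomial identities in $j$, and hence
hold at $j=-1$. Thus $f(-1)$ is a finite sum of contractions of
$D^i\gamma(\theta_0)$ with nonempty products of tensors
$\kappa_l(\delta^{\le M})$. By Lemma~\ref{lem:graph} and \eqref{eq:H}, each
factor contributes at most
\[
 p^{l-1}\|\kappa_l(\delta^{\le M})\|\le C\ve^{M+l}\le C\ve^{2k+2}.
\]
This proves \eqref{eq:u1}.

For $k=1$, only $l\le3$ occurs, and the bound
$p^{l-1}\|\kappa_l(\delta^{\le3})\|\le C\ve^4$ already holds with $Q=0$. For
$l=1$ it was proved in Theorem~\ref{thm:main}(i). For $l=2$ it follows from
$\kappa_2(\delta^1)=0$ and the parity statement of Lemma~\ref{lem:cum}. For
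$l=3$ it follows directly from \eqref{eq:cum}.

The part of weight one in \eqref{eq:taylor} is
$D\gamma(\theta_0)[\zeta_n+\sum_{i\le j}\eta_n^{(i)}]$. Every other term of the
sum is a conditional expectation of a combination of scalar tree variables of
weight at least two. By \eqref{eq:mom}, it differs from its mean by
$\OL(n^{-1/2}\ve)$. Conditioning on the data and using \eqref{eq:u1} gives
\eqref{eq:u2}. Taking $j=1$ and subtracting the conditional mean gives
\eqref{eq:u3}. The coverage follows as in Corollary~\ref{cor:bvm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Write $\cE=\cE(\Pi_n)$. Let $\delta=\theta-\theta_0$ for a posterior draw
$\theta$, let $\bar\delta$ be its conditional mean, and put
$M_1=\E\bar\delta^{\otimes2}$ and $M_2=\E\delta^{\otimes2}$. The definition of
$\cE$ and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:M}
 |\E\delta|\le\cE/\sqrt n,\qquad
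 \|nM_1-g^{-1}\|+\|nM_2-2g^{-1}\|\le C\cE .
\end{equation}
Couple each coordinate of $\delta$ optimally with its normal counterpart. This
gives $\delta''$ with $\E|\delta-\delta''|^2\le\ve^2\cE^2$ and, by Minkowski's
inequality, $\E|\delta''|^3\le C\ve^3$. Hence
\begin{equation}\label{eq:rho}
 \rho:=\E\min(|\delta|^2,|\delta|^3)\le C(\ve^2\cE^2+\ve^3).
\end{equation}
In particular, the prior charges $\Theta$. Its mass there is finite, since the
posterior is proper. Let $\pi'$ be its normalized restriction to $\Theta$,
with posterior $\Pi'$. Construct $\theta_0+\delta'\sim\Pi'$ so that
$\delta'=\delta$ whenever $\theta\in\Theta$. Outside $\Theta$ we have
$|\delta|\ge r/2$, and so
\[
 \E\bigl(|\delta-\delta'|+|\delta-\delta'|^2+|\delta'|^3\bigr)\le C\rho .
\]
Since $|\delta'|\le1$, replacing $\delta$ by $\delta'$ changes $\E\delta$ by
$O(\rho)$, and changes $M_1$ and $M_2$ by $O(\rho)$ in trace norm.

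We next derive an exact identity. Let $X_0$ be an additional observation, put
$\Lambda(\theta)=\ell(X_0,\theta)-\ell(X_0,\theta_0)$, and define a one-form by
\[
 \varpi_{\theta_0}[u]:=\E_{\theta_0}\bigl[D\ell(X_0,\theta_0)[u]\,\log\Pi'(e^\Lambda)\bigr].
\]
We claim that $\oint_{\mathcal C}\varpi=0$. Let $q_\theta$ be the joint density
of $X_0,\dots,X_n$, and let $m=\int q_\theta\,\pi'(\dd\theta)$. For fixed
observations,
\[
 \log(m/q_\theta)\,\dd q_\theta=\dd\{q_\theta\log(m/q_\theta)+q_\theta\}
\]
is exact in $\theta$. Since $|\log(m/q_\theta)|\le C\sum_i\tr S(X_i)$, Fubini's
theorem shows that its integral over the observations has zero circulation. By
symmetry, that integral equals
$(n+1)\E_\theta[D\ell(X_0,\theta)\log(m/q_\theta)]$. At $\theta=\theta_0$, the
ratio $m/q_\theta$ is $\Pi'(e^\Lambda)$ times a function of $X_1,\dots,X_n$.
This last factor drops out because the score is centered. The claim follows.

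To expand $\varpi$, put $h=\Pi'\{|\Lambda|^3(1+e^\Lambda)\}$. Then
\begin{equation}\label{eq:log}
 \log\Pi'(e^\Lambda)=\Pi'\Lambda+\tfrac12\Pi'(\Lambda^2)-\tfrac12(\Pi'\Lambda)^2+O(h).
\end{equation}
Indeed, $\Pi'(e^\Lambda)=1+\Pi'\Lambda+\frac12\Pi'(\Lambda^2)+O(h)$, and
$\Pi'(|\Lambda|^i)\le h^{i/3}$ for $i=1,2$. For small $h$, expand the
logarithm. Otherwise every term in \eqref{eq:log} is $O(h)$, because
$\Pi'\Lambda\le\log\Pi'(e^\Lambda)\le\Pi'(e^\Lambda)-1$.

Multiplication by $e^{\Lambda(\theta)}$ changes the law of $X_0$ to
$P_\theta$. Thus [R] gives $\E[|D\ell[u]|\,h]\le C\E|\delta'|^3\le C\rho$.
Define the matrices
\[
 A_u:=\E\bigl[D\ell[u]\,D^2\ell\bigr],\qquad
 T_u:=\E\bigl[D\ell[u]\,\nabla\ell\,\nabla\ell^{\mathsf T}\bigr],
\]
which have bounded norm. Insert the second-order Taylor expansion of $\Lambda$
in \eqref{eq:log}. By [R], the errors again contribute $O(\E|\delta'|^3)$.
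Hence
\begin{equation}\label{eq:varpi}
 \varpi[u]=u^{\mathsf T}g\,\E\delta+\tfrac12\tr(A_uM_2)
 +\tfrac12\tr\{T_u(M_2-M_1)\}+O(\rho).
\end{equation}
Differentiating $g_{jl}=\E_\theta[\partial_j\ell\,\partial_l\ell]$ shows that
$\omega[u]=\tr\{(A_u+\frac12T_u)g^{-1}\}$. By \eqref{eq:M} and \eqref{eq:rho},
\[
 n\varpi[u]=\omega[u]+O\bigl((\sqrt n+p)\cE+p\ve\bigr).
\]
Integration along $\mathcal C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nb}]
With $t=z^{\mathsf T}\beta$, the log density is, up to a term free of
$\theta$,
\[
 \sum_{0\le i<y}\log(\nu+i)+yt+\nu\log\nu-(y+\nu)\log(\nu+e^t).
\]
For $\nu\in[1/2,3/2]$, each derivative in $(t,\nu)$ of order at least two is
$O(1+y)$, uniformly in $t$. So are the first derivatives at $t=0$. Take
$S=(1+y)^2(I+\tilde z\tilde z^{\mathsf T})$ with $\tilde z=(z,0)$. The moment
condition follows from $\E_\theta y^j\le C\E(1+e^{jt})\le C$. The information
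is
\[
 g=\operatorname{diag}\bigl(\E[w(t,\nu)zz^{\mathsf T}],\ \E\,\iota(t,\nu)\bigr),
 \qquad w=\frac{\nu e^t}{\nu+e^t},
\]
where the information $\iota$ for the size is smooth and positive. Restricting
the expectations to $|t|\le H$, with $H$ a large constant, gives
$g\succeq c_0I$. Thus [R] holds.

If $p=o(\sqrt n)$, take the uniform prior on $\Theta$. In \eqref{eq:Upi},
$\ve^{-2}U_\pi$ is tame, so Theorem~\ref{thm:main}(i) and
Corollary~\ref{cor:bvm} give the BvM property.

Conversely, suppose that $p\ge c\sqrt n$ along a subsequence. On the plane
$\beta=(t,0,\dots,0)$ we have $g=\operatorname{diag}(wI_{p-1},\iota)$, and
\[
 \omega=(p-1)\,\partial_t\log w\,\dd t+\partial_\nu\log\iota\,\dd\nu
 -\tfrac12\dd\log\det g .
\]
The function $\partial_t\log w=\nu/(\nu+e^t)$ is strictly increasing in $\nu$.
The circulation around a fixed rectangle in this plane therefore has absolute
value at least $c'p-C$, with $c'>0$. Theorem~\ref{thm:prior} now excludes
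$\cE(\Pi_n)\to0$.

For the last assertion, note that \eqref{eq:rho} uses only coordinate
marginals. For $u$ tangent to the plane, the matrices $A_u$ and $T_u$ are
diagonal, except for the entries linking the intercept and $\nu$. These
entries contribute $O(n^{-1})$ to \eqref{eq:varpi}. All other terms there
involve only coordinate marginals, so the same contradiction results.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Take $\sigma=(D\Phi)^{-1}$ and write the sample mean as $(\bar X_1,\bar X')$.
Without reflection, It\^o's formula shows that $\lambda_t$ is an
Ornstein--Uhlenbeck process with invariant law $N(\bar X',n^{-1}I)$, and that
$m=\alpha-\psi(\lambda)$ satisfies
\[
 \dd m=\{\bar X_1-m-n^{-1}\Delta\psi(\lambda)\}\dd t+\sqrt{2/n}\,\dd W^1 .
\]
Here $\Delta$ is the Laplacian. In stationarity,
$\lambda\sim N(\lambda_0,2n^{-1}I)$ unconditionally. For a polynomial $\psi$
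of degree at most four, the bias of $\alpha$ is therefore
\begin{equation}\label{eq:exact}
 \bigl\{(1-\Delta/n)e^{\Delta/n}-1\bigr\}\psi(\lambda_0)=-\frac{\Delta^2\psi}{2n^2}.
\end{equation}

In (i), [R] holds with $S(x)=(1+x_1^2)I+xx^{\mathsf T}$. If the variable $z$ is
inserted as in Section~\ref{sec:proof}, the stationary solution above is a
polynomial of degree four in $z$. Its coefficients satisfy \eqref{eq:rec}, so
at $z=1$ it equals $\theta_0+\delta^{\le4}$. The claim follows from
\eqref{eq:couple}, \eqref{eq:exact} and $\Delta^2\psi=8(p^2-1)$.

In (ii), \eqref{eq:exact} vanishes. Unconditionally, $m$, $\lambda_1$ and
$|\beta|^2$ have bounded means and fluctuations $\OL(n^{-1/2})$, since
$n^{-1}\Delta\psi=2\lambda_1$. This proves the assertions about $\mu_n$.

Suppose that, for some priors, the last supremum in (ii) tends to zero for
every $c>0$. Let $w_j=(m_j,l_j)$, $j\in\mathbb Z/16\mathbb Z$, run
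counterclockwise from a corner around the boundary of $[-1,1]^2$, in steps of
length $1/2$. Draw independently $\beta,Z'\sim N(0,n^{-1}I_n)$ and
$Z\sim N(0,n^{-1}I_2)$. Put $Y=\beta+Z'$ and $x_j=(w_j+Z,Y)$. Given $\beta$,
the vector $x_j$ has the law of the sample mean under
$\theta_j=(m_j+l_j|\beta|^2,l_j,\beta)$. With probability tending to one,
$|\theta_j|\le3$.

Draw $\theta_j'=(\alpha_j',l_j',\beta_j')$ from the posterior given $x_j$,
conditionally independently in $j$. Put
$w_j'=(m_j',l_j')=(\alpha_j'-l_j'|\beta_j'|^2,l_j')$, and let
\[
 \mathcal Z(x):=\int\exp\{n\ip{\Phi(\theta),x}-n|\Phi(\theta)|^2/2\}\,\pi(\dd\theta).
\]
The conditional mean of $\exp\{n\ip{w_j',w_{j+1}-w_j}\}$ is
$\mathcal Z(x_{j+1})/\mathcal Z(x_j)$, and these ratios have product one. By
Markov's inequality,
\begin{equation}\label{eq:cycle}
 \sum_j\ip{w_j',w_{j+1}-w_j}\le o_P(1).
\end{equation}

Uniform consistency and $|\beta|\to1$ give $\alpha_j'\to m_j+l_j$,
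$l_j'\to l_j$ and $\ip{\beta_j',\beta}\to1$ in probability. Given
$(x_j,\theta_j')$, the law of $\beta$ is $N(Y/2,(2n)^{-1}I)$, and $|Y|^2\to2$.
Hence $\ip{\beta_j',\beta}\le|\beta_j'|(2^{-1/2}+o_P(1))$, so that
$|\beta_j'|^2\ge2-o_P(1)$. It follows that $m_j'-m_j\ge1-o_P(1)$ on the bottom
edge and $m_j'-m_j\le-1+o_P(1)$ on the top edge. The vertical steps involve
only $l_j'$. Therefore the sum in \eqref{eq:cycle} is at least
\[
 4+\sum_j\ip{w_j,w_{j+1}-w_j}-o_P(1)
 =4-\tfrac12\sum_j|w_{j+1}-w_j|^2-o_P(1)=2-o_P(1).
\]
This contradicts \eqref{eq:cycle}.
\end{proof}

\end{document}
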